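# Sharp Limits on Uniform Design Consistency for Neural Networks with Nonprobability Survey Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampling score of a nonprobability sample can be fitted by a neural network pseudo-likelihood, in which a reference survey estimates one population mean for each network. Dai et al. (2026) analyse this method under the condition that these means are estimated uniformly at the rate $N^{-1/2}$. We study the accuracy that the best reference design can reach. The population consists of $N$ independent covariate vectors with a density bounded above and below on $[0,1]^r$, $r\ge2$. The sampling fraction has a limit in $(0,1)$ and the survey weights are bounded, but the sample and the weights may otherwise depend on the population in any way. Consider sufficiently wide, uniformly bounded ReLU networks of depth $K$ with $s=N^{\vartheta+o(1)}$ nonzero parameters in $[-1,1]$, where $0<\vartheta<1$. When $K$ lies between a large constant and $O(\log N)$, the best uniform error has exact order $\sqrt{sK\log N/N}$. Simple random sampling attains this order, and no design satisfies the root-$N$ condition. For fixed $K\ge5$, the condition can be met if $\vartheta(\lceil K/2\rceil+1)<2/r$ and cannot be met under the reverse strict inequality. For sub-Gaussian designs and the usual architecture of logarithmic depth, we also remove the condition and show that the factor $\log^2N$ in the known rate of the pseudo-likelihood maximizer can be reduced to $\log^{3/2}N$ and no further.

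## Résumé

Nous étudions la meilleure précision uniforme qu'un échantillon de référence peut atteindre sur une classe de réseaux ReLU bornés, parcimonieux et assez larges. Les covariables sont indépendantes, de densité majorée et minorée en dimension $r\ge2$, le taux de sondage tend vers une limite dans $(0,1)$ et les poids de sondage sont bornés. Pour $s=N^{\vartheta+o(1)}$ paramètres dans $[-1,1]$, avec $0<\vartheta<1$, et une profondeur $K$ comprise entre une grande constante et $O(\log N)$, l'erreur optimale est d'ordre $\sqrt{sK\log N/N}$. À profondeur fixe $K\ge5$, la vitesse $N^{-1/2}$ est accessible si $\vartheta(\lceil K/2\rceil+1)<2/r$ et inaccessible sous l'inégalité stricte inverse.

## 1 Introduction

A probability survey can correct the selection bias of a nonprobability sample even when it does not record the study variable. In the method of Chen, Li and Wu (2020), the survey estimates the population total that appears in the likelihood of the participation indicators. Dai, Luo, Lou, Wang and Lu (2026) maximize this pseudo-likelihood over sparse deep neural networks (DNNs) and derive rates for the sampling score and for two estimators of the population mean. Both of their theorems assume Condition C8, which requires the Horvitz–Thompson error to be $O_p(N^{-1/2})$ uniformly over the network class. Because the class grows with $N$, one would not expect simple random sampling to achieve this. A statistician who knows the covariates can, however, choose a much better balanced sample. It is therefore natural to ask how small the uniform error can be made.

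Earlier work on this question falls into three groups. The first consists of uniform limit theorems for a given design. Han and Wellner (2021) proved Glivenko–Cantelli, Donsker and local limit theorems for Horvitz–Thompson processes. These give the root-$N$ rate for a fixed Donsker class. They do not bound from below the error of the best design for a growing class.

The second group concerns the choice of the sample. It includes balanced and spatially balanced designs (Deville and Tillé, 2004; Stevens and Olsen, 2004) and their counterpart in discrepancy theory. For indicators of half-spaces, the optimal worst-case error has order $N^{-1/2-1/(2r)}$ (Alexander, 1990; Matoušek, 1995). The problem for a single ReLU unit is closely related to the approximation of zonoids (Bourgain, Lindenstrauss and Milman, 1989; Matoušek, 1996), and Karnin and Liberty (2019) treated smooth functions of an inner product. For these classes a well-chosen sample improves on a random one by a power of $N$.

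The third group concerns the complexity of networks. Covering numbers and VC dimensions (Bartlett et al., 2019; Schmidt-Hieber, 2020) control random samples, but the half-space example shows that they do not determine the error of the best sample. Grohs and Voigtlaender (2021) obtained lower bounds for integration, valid even for nonlinear algorithms, by hiding bumps between the sample points. In our setting, $s$ bounded bumps that each cover a bounded number of units produce an error of order $s/N$. This does not contradict Condition C8 when $s\le\sqrt N$.

To our knowledge, matching bounds for the best sample have not been available for multilayer networks of growing size. We make three contributions, all for continuous covariates in dimension $r\ge2$, a limiting sampling fraction in $(0,1)$ and bounded survey weights. First, for sufficiently deep and wide networks of polynomial size, we find the best uniform error up to a constant factor. It follows that no design satisfies Condition C8 for the architecture of logarithmic depth that underlies the approximation step of Dai et al. Second, at fixed depth and over an explicit range of sizes, we find the best error up to a factor $\log N$. This locates the exponent at which Condition C8 becomes impossible for every depth $K\ge5$. Third, for sub-Gaussian designs and a well-approximated score, we obtain the exact rate of the deep pseudo-likelihood maximizer without Condition C8.

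Several tools are borrowed. Averaging over directions and shifts belongs to the Fourier method in discrepancy theory (Beck and Chen, 1987). Our passage from second to first moments adapts an idea of Talagrand (1998). Folding and the counting of linear pieces follow Telgarsky (2016), and the storage of many bits in one parameter follows Bartlett et al. (2019).

Section 2 defines the uniform design error. Section 3 describes the constructions and states the theorems. Section 4 applies them to composite Hölder scores, and Section 5 discusses their limits. The Appendix gives the conditions and proofs.

## 2 Basic set-up

### 2.1 Nonprobability sample and probability sample

The covariates $x_1,\dots,x_N$ are independent draws from a density bounded above and away from zero on $[0,1]^r$, where $r\ge2$ is fixed. Unit $i$ joins the nonprobability sample $S_A$ when $R_i=1$, and the logit of its participation probability is $g_0(x_i)$. The reference sample $S_B$ has size $n_B$, with $n_B/N\to f_B\in(0,1)$.

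We describe the reference sample by its weight vector $d=(d_1,\dots,d_N)$, where $d_i=0$ for $i\notin S_B$. With $h(z)=\log(1+e^z)$, the pseudo-log-likelihood is
$$
\ell^*(g)=\sum_{i=1}^N R_i\,g(x_i)-\sum_{i=1}^N d_i\,h\{g(x_i)\}.
$$
Fix $B>1+1/f_B$. Let $\mathcal W$ be the set of all $d\in[-B,B]^N$ with at most $n_B$ nonzero entries. Conditions C1 and C5 of Dai et al. place the Horvitz–Thompson weights in $\mathcal W$ for some $B$. The set also covers purposive samples and bounded calibration weights.

### 2.2 Uniform design error over sparse networks

Let $\sigma(z)=\max(z,0)$. A network with $K$ hidden layers is a function
$$
g(x)=W_K\sigma\big(W_{K-1}\cdots\sigma(W_0x+v_0)\cdots+v_{K-1}\big)+v_K .
$$
Its hidden widths are $p_1,\dots,p_K$, and we write $p_*=\min_kp_k$. Let $\mathcal G$ be the class of these networks with at most $s$ nonzero parameters, all in $[-b,b]$, and with $\sup_{[0,1]^r}|g|\le D$ for a fixed $D>0$. The class of Dai et al. has $b=1$. Define
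$$
\Delta(d)=\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^N(d_i-1)\,h\{g(x_i)\}\Big|,
\qquad
\Delta^*=\min_{d\in\mathcal W}\Delta(d).
$$
Condition C8 states that $\Delta(d)=O_p(N^{-1/2})$ for each fixed $D$.

The minimum defining $\Delta^*$ is taken after the population has been seen. A lower bound for $\Delta^*$ therefore applies to every design with weights in $\mathcal W$. Designs of random size are covered by increasing $f_B$, provided their sampling fraction stays bounded away from one with probability tending to one.

## 3 Methodology and asymptotic property

### 3.1 A finely stratified reference design

Let $f_-$ be the lower bound on the covariate density, and put $m=\lfloor\{f_-N/(16\log N)\}^{1/r}\rfloor$. The following design is of the ordered type used in spatial sampling.

1. Divide $[0,1]^r$ into $m^r$ equal cubes, ordered so that consecutive cubes share a face.
2. List the units cube by cube. Cut the list into $n_B$ consecutive strata of size $\lfloor N/n_B\rfloor$ or $\lceil N/n_B\rceil$.
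3. Draw one unit uniformly from each stratum, independently across strata, and weight it by the stratum size.

Denote the resulting Horvitz–Thompson weights by $d^{\rm str}$. Denote the weights under simple random sampling without replacement by $d^{\rm srs}$.

### 3.2 Networks that no sample can balance

Since $h(z)-h(-z)=z$ and $\mathcal G=-\mathcal G$,
$$
\Delta(d)\ \ge\ \frac1{2N}\sup_{g\in\mathcal G}\sum_{i=1}^N(d_i-1)g(x_i). \tag{1}
$$
We bound the right side from below with networks supported on thin parallel slabs. The slabs form $H$ periodic families, and the network switches each family on or off. If a family covers a fraction of order $\lambda$ of the cube, a random sample leaves an imbalance of order $\sqrt{N\lambda}$ on it.

Lemma 1 shows that when the slabs are thinner than the typical spacing $N^{-1/r}$, every sample leaves an imbalance of this order on average over the families, for some direction. Switching on the families with positive imbalance gives a total of order $H\sqrt{N\lambda}$. The architecture determines how large $H$ and $\lambda$ can be.

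### 3.3 Asymptotic property

We write $Z_N\gtrsim_p a_N$ if for every $\epsilon>0$ there is $c>0$ such that $P(Z_N\ge ca_N)\ge1-\epsilon$ for all large $N$. We write $Z_N\asymp_p a_N$ if also $Z_N=O_p(a_N)$. Put
$$
\tau_N=\sqrt{sK\log N/N}.
$$
Assumption 1 in the Appendix records the sampling framework of Section 2.1.

**Theorem 1 (Best design for deep networks).** *Suppose that Assumption 1 holds, and fix $\theta\in(0,1/2)$ and $C_0>0$. There is a constant $K_0$ such that, if*
$$
b=1,\qquad N^\theta\le s\le N^{1-\theta},\qquad K_0\le K\le C_0\log N,\qquad s\le C_0Kp_*, \tag{2}
$$
*then $\Delta^*\asymp_p\tau_N$ and $\Delta(d^{\rm srs})\asymp_p\tau_N$. In particular, no design with weights in $\mathcal W$ satisfies Condition C8.*

At smaller depths the design matters. Define
$$
\kappa=\lceil K/2\rceil,\qquad \Gamma=b^{K+1},\qquad
\Omega=\min\big\{1,\ s^\kappa N^{-1/r},\ \Gamma s^\kappa N^{-2/r}\big\}.
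$$

**Theorem 2 (Best design at fixed depth).** *Suppose that Assumption 1 holds, $K\ge1$ and $C_0>0$ are fixed, $1\le b\le N^{C_0}$, $s\to\infty$ and $s=o(N)$.*

*(i) The stratified design satisfies $\Delta(d^{\rm str})=O_p\big(\sqrt{s\Omega/N}\,\log N\big)$.*

*(ii) If also $s\le C_0p_*$ and*
$$
\Gamma s^{\kappa-1}\ge\max(s,N^{1/r}), \tag{3}
$$
*then $\Delta^*\gtrsim_p\sqrt{s\Omega/N}$.*

For $b=N$, condition (3) holds at every depth. The best error is then, up to a factor $\log N$,
$$
\min\big\{\sqrt{s/N},\ s^{(\kappa+1)/2}N^{-1/2-1/(2r)}\big\}.
$$
For random populations, this extends the classical half-space exponent to networks of any fixed depth and growing size. The case $b=1$ is worked out in Section 4.

The last theorem concerns an exact maximizer $\hat g$ of $\ell^*$ over $\mathcal G$. The $L^2$ norm is taken under the covariate distribution.

**Theorem 3 (Exact convergence rate of $\hat g$).** *Suppose that Assumption 1 and (2) hold. Suppose also that the reference design is sub-Gaussian and independent of participation given the covariates (Assumption 2), and that a network of half the size approximates $g_0$ uniformly to within $o(\tau_N)$ (Assumption 3). Then*
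$$
\|\hat g-g_0\|_{L^2}\asymp_p\tau_N .
$$

## 4 Application

Dai et al. assume that $g_0$ belongs to a composite Hölder class. It is a composition of finitely many maps, whose components at level $i$ have Hölder smoothness $\gamma_i$ and depend on $\tilde d_i$ arguments. Put
$$
a=\min_i\frac{\gamma_i\prod_{k>i}\min(\gamma_k,1)}{\tilde d_i},
\qquad \gamma_N=N^{-a/(2a+1)}.
$$
Their Theorem 1 gives the rate $\gamma_N\log^2N$ for $\hat g$ under Condition C8. The standard architecture for approximating this class, which their Assumption B1 allows, is
$$
b=1,\qquad K\asymp\log N,\qquad s\asymp N\gamma_N^2\log N,\qquad p_*\gtrsim N\gamma_N^2. \tag{4}
$$

**Corollary 1.** *Under Assumption 1 and (4), $\Delta^*\asymp_p\gamma_N\log^{3/2}N$, so Condition C8 fails for every design with weights in $\mathcal W$. Suppose in addition that Assumption 2 holds, $g_0$ is in the composite class, $D>2\|g_0\|_\infty$, and $K\ge C_1\log N$ for a sufficiently large $C_1$. Then*
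$$
\|\hat g-g_0\|_{L^2}\asymp_p\gamma_N\log^{3/2}N .
$$

For continuous covariates and this architecture, the hypotheses of Dai et al. thus cannot all hold. The conclusion of their Theorem 1 is nevertheless true for standard designs, and it can be improved by exactly a factor $\sqrt{\log N}$.

One might try to retain Condition C8 by using fewer layers. The next result shows when this is possible.

**Corollary 2.** *Suppose that Assumption 1 holds, $b=1$ and $K\ge5$ is fixed. Suppose that $s$ and $\min(s,p_*)$ are both $N^{\vartheta+o(1)}$, with $0<\vartheta<1$. Then $\Delta^*$ and $\Delta(d^{\rm str})$ have the following orders in probability.*

| Network size | Uniform error | Condition C8 |
|---|---|---|
| $\vartheta<\dfrac{2}{r(\kappa+1)}$ | $o(N^{-1/2})$ | holds for $d^{\rm str}$ |
| $\dfrac{2}{r(\kappa+1)}<\vartheta<\dfrac2{r\kappa}$ | $N^{\vartheta(\kappa+1)/2-1/r-1/2+o(1)}$ | fails throughout $\mathcal W$ |
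| $\vartheta\ge\dfrac2{r\kappa}$ | $N^{(\vartheta-1)/2+o(1)}$ | fails throughout $\mathcal W$ |

With the sparsity in (4), $\vartheta=1/(2a+1)$, and the first row reads $4a+2>r(\kappa+1)$. Condition C8 therefore requires a smoothness index that grows linearly in both the depth and the ambient dimension. For example, with $r=4$ and $K=5$, it can be met when $a>7/2$ and cannot be met when $a<7/2$.

## 5 Concluding remarks and discussion

In the framework studied here, careful selection of a reference sample can give uniform root-$N$ accuracy for small networks of fixed depth. For sufficiently deep networks of polynomial size, even complete knowledge of the population improves on simple random sampling by at most a constant factor. Convergence of the pseudo-likelihood estimator does not need uniform root-$N$ accuracy: an exponential moment bound for single totals is enough.

The lower bounds use only an upper bound on the density. They remain valid when $r$ is the dimension of a subvector of the covariates with a bounded density, since a network can ignore the other inputs. They do not apply to covariates with a fixed finite support, for which Condition C8 follows from root-$N$ consistency of the cell proportions.

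Theorem 3 concerns the exact maximizer. It is not a minimax bound, and it does not describe an early-stopped ADAM iterate. We have not treated vanishing sampling fractions or unbounded survey weights. We also leave open the exact order outside (3), the boundary case in Corollary 2, and the threshold for $b=1$ and $K\le4$.

## A Appendix

The symbols $c$ and $C$ denote positive constants that do not depend on $N$ and may change between occurrences. They may depend on $K$ only in Lemmas 2 and 4 and in the fixed-depth results.

### A1 Regularity conditions

**Assumption 1.** The $x_i$ are independent with a common density $f_X$ on $[0,1]^r$, where $r\ge2$ and $0<f_-\le f_X\le f_+<\infty$. Moreover, $n_B/N\to f_B\in(0,1)$. The constants $D>0$ and $B>1+1/f_B$ are fixed.

**Assumption 2.** Given the covariates, the $R_i$ are independent Bernoulli variables with means $\pi_i=h'\{g_0(x_i)\}$. Given the covariates, the weight vector $d\in\mathcal W$ is nonnegative and independent of $(R_i)$, and
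$$
E\Big[\exp\Big\{\sum_i(d_i-1)z_i\Big\}\,\Big|\,x_1,\dots,x_N\Big]\le\exp\Big(C\sum_iz_i^2\Big)\qquad\text{for all }z\in\mathbb R^N .
$$

**Assumption 3.** There is a nonrandom $\tilde g\in\mathcal G$ that uses at most $s/2$ nonzero parameters and at most $p_k/2$ units in hidden layer $k$, such that $\|\tilde g\|_\infty\le D/2$ and $\|\tilde g-g_0\|_\infty=o(\tau_N)$.

The moment bound in Assumption 2 holds for bounded Horvitz–Thompson weights whenever the inclusion indicators are negatively associated. To see this, separate the positive and negative $z_i$ by the Cauchy–Schwarz inequality, bound each expectation by the product of its marginal expectations, and apply Hoeffding's lemma. This covers simple and stratified random sampling (Joag-Dev and Proschan, 1983).

We use one standard entropy bound. If $s\le N$ and $1\le b\le N^{C_0}$, then $\mathcal G$ has a $1/N$-net $\mathcal G_0\subset\mathcal G$ in the supremum norm with
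$$
\log|\mathcal G_0|\le CsK\log N. \tag{A1}
$$
For $b=1$, this follows from Lemma 5 of Schmidt-Hieber (2020), after deleting inactive units so that all hidden widths are at most $s$ and discretizing the output shift. For $b>1$, each network is $\Gamma$ times a network with parameters in $[-1,1]$, and we apply that lemma at a radius of order $1/(\Gamma N)$.

### A2 Lemma 1 and proof

Fix a nonzero, even, continuous, piecewise linear function $\psi_0$ supported in $[-1,1]$, with $|\psi_0|\le1$ and $\int z^j\psi_0(z)\,dz=0$ for $0\le j<r$. A multiple of the $2r$-th central difference of a narrow tent function has these properties. For $0<\lambda\le1/4$, put
$$
\psi(z)=\sum_{k\in\mathbb Z}\psi_0\{(z-k)/\lambda\}.
$$
This function is even and 1-periodic, and it has mean zero. For fixed $B_0,c_0>0$, let
$$
\mathcal E=\Big\{e\in[-B_0,B_0]^N:\ \sum_ie_i^2\ge c_0N\Big\}.
$$

**Lemma 1.** *Suppose that Assumption 1 holds. For every $\epsilon>0$ there are $\eta,c_1>0$ and a positive integer $A$, not depending on $N$, $T$ or $\lambda$, with the following property. If*
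$$
T\ge1,\qquad 1/N\le\lambda\le1/4,\qquad N(\lambda/T)^r\le\eta,
$$
*then, with probability at least $1-\epsilon$, for every $e\in\mathcal E$ there is $\omega\in\mathbb R^r$ such that $\|\omega\|_1\le AT$ and*
$$
\int_0^1\Big|\sum_ie_i\,\psi(\omega^\top x_i-t)\Big|\,dt\ge c_1\sqrt{N\lambda}.
$$

*Proof.* Let $U=(\omega,t)$, where $\omega$ is centred Gaussian with covariance $T^2I_r$ and $t$ is independent and uniform on $[0,1]$. Write $\psi_U(x)=\psi(\omega^\top x-t)$ and $Z_e=\sum_ie_i\psi_U(x_i)$. For functions of $U$, $\|\cdot\|_q$ denotes the norm in $L^q(U)$. The constants $C$ below do not depend on $\eta$ or on the number $\rho$ introduced in Step 2.

*Step 1: the second moment.* The Fourier coefficients of $\psi$ are $\lambda\hat\psi_0(k\lambda)$. Averaging over $t$ and then over $\omega$ gives $E_U\psi_U(x)\psi_U(x')=\mathcal K(x-x')$, where
$$
\mathcal K(z)=\sum_{k\ne0}\lambda^2|\hat\psi_0(k\lambda)|^2\exp(-2\pi^2k^2T^2|z|^2)\ \ge0.
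$$
Also $\mathcal K(0)=a_0\lambda$, where $a_0=\int\psi_0^2$. The vanishing moments imply $|\hat\psi_0(y)|\le C\min(1,|y|^r)$. Since $r\ge2$,
$$
\int_{\mathbb R^r}\mathcal K\le C\lambda^2(\lambda/T)^r\sum_{k\ne0}\min(1,|k\lambda|^{-r})\le C\lambda(\lambda/T)^r.
$$
Hence, for $X$ with density $f_X$,
$$
\sup_xE\,\mathcal K(x-X)\le C\eta\lambda/N. \tag{A2}
$$
For all $e\in\mathcal E$,
$$
\|Z_e\|_2^2\ge a_0c_0N\lambda-B_0^2\sum_{i\ne j}\mathcal K(x_i-x_j).
$$
The last sum has expectation at most $C\eta N\lambda$. Put $c_2=\sqrt{a_0c_0/2}$. By Markov's inequality, with probability at least $1-C\eta$,
$$
\|Z_e\|_2\ge c_2\sqrt{N\lambda}\qquad\text{for all }e\in\mathcal E. \tag{A3}
$$

*Step 2: concentrated test functions.* For $\rho\in(0,1)$, let $\mathcal Z$ be the set of functions $\zeta(U)$ with $\|\zeta\|_2\le1$ and $\|\zeta\|_{4/3}\le\rho$. Define
$$
f_\zeta(x)=E_U\{\zeta(U)\psi_U(x)\},\qquad V=\sup_{\zeta\in\mathcal Z}\sum_i|f_\zeta(x_i)|.
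$$
The operator $\zeta\mapsto f_\zeta$ maps $L^2(U)$ to $L^2(f_X)$, and its product with its adjoint has kernel $\mathcal K(x-x')$. Schur's test and (A2) give $Ef_\zeta(X)^2\le C\eta\lambda/N$. Thus $N\,E|f_\zeta(X)|\le C\sqrt{\eta N\lambda}$.

Let $\varepsilon=(\varepsilon_i)$ be independent random signs. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and Hölder's inequality give
$$
EV\le C\sqrt{\eta N\lambda}+C\,E\sup_{\zeta\in\mathcal Z}\Big|\sum_i\varepsilon_if_\zeta(x_i)\Big|
\le C\sqrt{\eta N\lambda}+C\rho\,E\|Z_\varepsilon\|_4 .
$$
All Fourier coefficients of $\psi^2$ are at most $2\lambda$ in modulus. The calculation in Step 1, applied to $\psi^2$, therefore yields
$$
E\,\psi_U(x_1)^2\psi_U(x_2)^2\le4\lambda^2\Big\{1+C\sum_{k\ne0}|kT|^{-r}\Big\}\le C\lambda^2 .
$$
It follows that $E\|Z_\varepsilon\|_4^4\le2N\lambda+CN^2\lambda^2\le C(N\lambda)^2$, and so
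$$
EV\le C(\sqrt\eta+\rho)\sqrt{N\lambda}.
$$
Choose $\eta$ and $\rho$ so small that, with probability at least $1-\epsilon$, both (A3) and $B_0V<c_2\sqrt{N\lambda}$ hold. We work on this event.

*Step 3: the first moment.* Suppose that $\|Z_e\|_1\le\rho^2\|Z_e\|_2$ for some $e\in\mathcal E$. Then $\zeta=Z_e/\|Z_e\|_2$ satisfies $\|\zeta\|_{4/3}\le\|\zeta\|_1^{1/2}\|\zeta\|_2^{1/2}\le\rho$, so $\zeta\in\mathcal Z$. Consequently,
$$
\|Z_e\|_2=\sum_ie_if_\zeta(x_i)\le B_0V,
$$
which contradicts (A3). Hence $\|Z_e\|_1>\rho^2\|Z_e\|_2$ for every $e\in\mathcal E$.

Choose $A$ so that $P(\|\omega\|_1>AT)\le\rho^4/4$. By the Cauchy–Schwarz inequality,
$$
E_U\big[|Z_e|\,1\{\|\omega\|_1\le AT\}\big]\ge\rho^2\|Z_e\|_2/2 .
$$
The claim follows with $c_1=\rho^2c_2/2$. ∎

### A3 Lemma 2 and proof

**Lemma 2.** *Let $K$ be fixed and $\kappa=\lceil K/2\rceil$. For $k=1,\dots,\kappa$, let $\chi_k:[-1,1]\to[-1,1]$ be 1-Lipschitz and piecewise linear with $m_k$ pieces, and let $A_k$ be a positive integer. If $\|v\|_1\le1$ and $|\alpha|\le\Gamma A_1\cdots A_\kappa$, then*
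$$
x\mapsto\alpha\,\chi_\kappa\circ\cdots\circ\chi_1(v^\top x)
$$
*is computed on $[0,1]^r$ by a network with $K$ hidden layers, parameters in $[-b,b]$, and at most $C\max_k(m_kA_k)$ units and nonzero parameters.*

*Proof.* The changes of slope of $\chi_k$ are at most 2 in modulus. Splitting each into two equal parts gives
$$
\chi_k(y)=\sum_{j\le2m_k+1}a_j\,\sigma(a_j'y+a_j''),\qquad a_j,a_j',a_j''\in[-1,1].
$$
Put $y_0=v^\top x$, $y_k=\chi_k(y_{k-1})$, $\Pi_0=1$ and $\Pi_k=A_1\cdots A_k$.

Layer $2k-1$ contains $A_k$ copies of each unit $\sigma(a_j'\Pi_{k-1}y_{k-1}+a_j''\Pi_{k-1})$ and $A_k$ copies of the constant $\Pi_{k-1}$. Layer $2k$ contains the three units $\sigma(\Pi_ky_k)$, $\sigma(-\Pi_ky_k)$ and $\Pi_k$. By positive homogeneity of $\sigma$, each layer is obtained from the preceding one with parameters in $[-1,1]$. Every unit of an odd layer has a bounded number of incoming and outgoing connections, which gives the stated count.

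The value $\Pi_\kappa y_\kappa$ can be read from either layer $2\kappa-1$ or layer $2\kappa$. Only the first layer has shifts, so multiplying every parameter by $b$ multiplies the output by $\Gamma$. Shrinking the output weights, with a change of sign if needed, gives the factor $\alpha$. ∎

### A4 Lemma 3 and proof

**Lemma 3.** *There are $K_0$ and $c_3>0$, depending only on $\theta$, $C_0$ and $r$, such that the following holds under (2) for all large $N$. Let $H=\lfloor c_3sK\log N\rfloor$ and $\lambda=1/(4H)$. For any $\|\omega\|_1\le N$, $t\in[0,1]$ and $\xi_0,\dots,\xi_{H-1}\in\{0,1\}$, the function*
$$
G(x)=\sum_{j=0}^{H-1}\xi_j\,\psi(\omega^\top x-t-j/H)
$$
*satisfies $|G|\le1$. It is computed on $[0,1]^r$ by a network with $K$ hidden layers, widths at most $p_*/2$, no output shift, and at most $s/2$ nonzero parameters, all in $[-1,1]$.*

*Proof.* Put $\ell=\lfloor\frac12\log_2s\rfloor$, $Q=2^\ell$, $L=\lfloor c'K\rfloor$ and $w=\lfloor c's/K\rfloor$, where the small constant $c'$ is chosen at the end. Take $K_0\ge1/c'$, and take $c_3$ so small that $H\le wL^2\ell$. For large $N$ we have $H\le N$, and any fixed power of $N$ is at most a fixed power of $Q$.

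We first allow parameters of modulus up to $N^C$. The network keeps a bounded number of real registers, each stored as a pair $\sigma(\pm z)$. A *step of size $k$* updates one register by an affine function of the registers plus a continuous $k$-piece linear function of another such affine function. It uses two layers and $O(k)$ units and parameters.

*(a) Two basic operations.* Let $0\le y\le N^3$, and let $J$ be the least integer with $Q^{J+1}>N^3$. Applying $\operatorname{dist}(\cdot,Q^k\mathbb Z)$ for $k=J,\dots,0$ computes $\operatorname{dist}(y,\mathbb Z)$ in $O(1)$ steps of size $O(Q)$.

If the fractional part of $y$ is at most $1-1/N$, then $\lfloor y\rfloor$ can be computed at the same cost. For $k=J,\dots,0$, subtract $Q^k\lfloor z/Q^k\rfloor$ from the current remainder $z$, using a staircase whose ramps have length $1/N$ and end at the multiples of $Q^k$. In particular, we can divide an integer in $[0,N^3]$, with remainder, by any fixed positive integer not exceeding $N$.

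*(b) The index.* Put $y=H(\omega^\top x-t+N+1)$, which lies in $[0,N^3-1]$. The summands of $G$ have disjoint supports, and
$$
G(x)=\xi_j\Psi,\qquad \Psi=\psi_0\{4\operatorname{dist}(y,\mathbb Z)\},\qquad j=\lfloor y+1/4\rfloor\bmod H .
$$
This shows that $|G|\le1$. By (a), $\Psi$ is computed exactly for every $x$. If $\Psi\ne0$, the fractional part of $y+1/4$ is at most $1/2$. In that case (a) also computes $j$ and the integers in
$$
j=(j_1L+j_2)\ell+j_3,\qquad 0\le j_1<wL,\quad0\le j_2<L,\quad0\le j_3<\ell .
$$

*(c) The bit.* Set $\xi_j=0$ for $j\ge H$, and define
$$
q(j_1,j_2)=\sum_{k<\ell}2^k\xi_{(j_1L+j_2)\ell+k},\qquad
\beta(j_1)=\sum_{k<L}q(j_1,k)(2Q)^{-k}.
$$
Both lie in $[0,Q)$. The linear interpolant of $j_1\mapsto\beta(j_1)$ is a constant plus at most $wL$ ReLU terms. It can be accumulated in $L$ steps of size $w+1$.

Start with $\beta=\beta(j_1)$. For $k=0,\dots,L-1$, compute $q=\lfloor\beta\rfloor$, add $\sigma(q-Q|j_2-k|)$ to an accumulator, and replace $\beta$ by $2Q(\beta-q)$. The fractional part of $\beta$ is always below $1/2$, so (a) applies. The accumulator ends at $q(j_1,j_2)$. One step of size $Q\ell$ maps the integer $\ell\,q(j_1,j_2)+j_3$ to $\xi_j$.

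Let $\xi$ be the value so computed. The network outputs
$$
\min\{\sigma(\Psi),\sigma(\xi)\}-\min\{\sigma(-\Psi),\sigma(\xi)\}.
$$
This equals $\xi_j\Psi$ when $\Psi\ne0$. When $\Psi=0$, it equals zero whatever the value of $\xi$. The network thus computes $G$, with depth $L_1\le CL$, width at most $C(w+Q\ell)$ and at most $C(Lw+LQ+Q\ell)$ nonzero parameters.

*(d) Rescaling.* Choose a bounded integer $J'$ such that all parameters are at most $Q^{J'}$ in modulus. Divide $W_k$ by $Q^{J'}$ and $v_k$ by $Q^{J'(k+1)}$ for $k=0,\dots,L_1$. This divides the output by $Q^{J'(L_1+1)}$. Two layers with weights in $\{0,\pm1\}$ multiply a value $z$ by $Q$, by making $Q$ copies of $\sigma(\pm z)$ and adding them. Hence $O(L)$ further layers and $O(LQ)$ parameters restore the output.

For small $c'$ the depth is at most $K$, and identity layers bring it to exactly $K$ with $O(K)$ parameters. Finally, $KQ\ell=O(\sqrt s\log^2N)=o(s)$ and $p_*\ge s/(C_0K)$. The bounds on width and sparsity therefore hold for small $c'$ and large $N$. ∎

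### A5 Lemma 4 and proof

**Lemma 4.** *Let $K$ be fixed. For $g\in\mathcal G$ and $z\in\mathbb R^r$ with $\|z\|_\infty\le t$,*
$$
\int_{\{x:\ x,\,x+z\in[0,1]^r\}}\{g(x+z)-g(x)\}^2dx\le C\min\{1,\ s^\kappa t,\ \Gamma s^\kappa t^2\}.
$$

*Proof.* Consider the directed paths from an input to the output that use only nonzero weights. Such a path has $K+1$ edges. It is determined by its input node and its edges numbered $2,4,\dots,2\kappa$. There are therefore at most $rs^\kappa$ paths.

Let $u$ be a continuous piecewise linear function on $[0,1]$, extended continuously by constants to $\mathbb R$. Let $n(u)$ be its number of pieces in $[0,1]$, with $n(u)=0$ when $u$ is constant. Let $\mathcal V(u)$ be the total variation of $u'$ on $\mathbb R$. Both quantities are subadditive and unchanged when a constant is added to $u$. Also $n(\alpha u)\le n(u)$, $\mathcal V(\alpha u)=|\alpha|\mathcal V(u)$ and $n(\sigma\circ u)\le2n(u)$.

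We further have $\mathcal V(\sigma\circ u)\le\mathcal V(u)$; compare Savaré (1996). Indeed, let $[y_1,y_2]$ be a bounded component of $\{u\le0\}$. Then $u'(y_1-)<0<u'(y_2+)$. The variation of $u'$ on this closed interval is thus at least $|u'(y_1-)|+|u'(y_2+)|$, which is the variation of $(\sigma\circ u)'$ there. On an unbounded component the same comparison holds because $u'$ vanishes at infinity. On $\{u>0\}$ the two derivatives agree.

Restrict $g$ to a segment that crosses the cube parallel to an axis. Each input has $n\le1$ and $\mathcal V\le2$. Induction over the layers shows that the restriction $u$ satisfies
$$
n(u)\le2^Krs^\kappa,\qquad \mathcal V(u)\le2\Gamma rs^\kappa .
$$
Since $|u|\le D$, we have $\int|u'|\le2Dn(u)$. Integration by parts gives $\int(u')^2=-\int u\,du'\le D\mathcal V(u)$. Consequently, for $0\le t\le1$,
$$
\int_0^{1-t}\{u(y+t)-u(y)\}^2dy\le\min\Big\{4D^2,\ 2Dt\int|u'|,\ t^2\int(u')^2\Big\}.
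$$
Integrating over the other coordinates proves the lemma for shifts along one axis. A general shift is handled by changing one coordinate at a time, since the intermediate points remain in the cube. ∎

### A6 Proof of Theorem 1

Fix $\epsilon>0$, and take $H$ and $\lambda$ from Lemma 3. Since $H=o(N)$, Lemma 1 applies with $T=(N/\eta)^{1/r}$. For large $N$ we have $AT\le N$.

On the event of Lemma 1, fix $e\in\mathcal E$ and its vector $\omega$. Put $Z(t)=\sum_ie_i\psi(\omega^\top x_i-t)$. This function is periodic with mean zero, so
$$
\int_0^1\sum_{j=0}^{H-1}\sigma\{Z(t+j/H)\}\,dt=\frac H2\int_0^1|Z|\ge\frac{c_1}4\sqrt{NH}.
$$
Choose $t$ at which the integrand is at least its mean, and set $\xi_j=1\{Z(t+j/H)>0\}$. We have shown that, with probability at least $1-\epsilon$, every $e\in\mathcal E$ admits a network $G$ as in Lemma 3 with
$$
\sum_ie_iG(x_i)\ge cN\tau_N. \tag{A4}
$$

For $d\in\mathcal W$, at least $N-n_B$ entries of $e=(d_i-1)_i$ equal $-1$. Hence $e\in\mathcal E$ for large $N$, with $B_0=B+1$ and $c_0=(1-f_B)/2$. Since $\min(1,D)\,G\in\mathcal G$, inequality (1) gives $\Delta^*\gtrsim_p\tau_N$.

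For the upper bound, condition on the covariates. By Hoeffding's (1963) inequality for sampling without replacement, the error for a fixed $g$ exceeds $y$ with probability at most $2e^{-cNy^2}$. Replacing $g$ by its nearest element of $\mathcal G_0$ changes the error by $O(1/N)$. A union bound and (A1) give $\Delta(d^{\rm srs})=O_p(\tau_N)$. As $\Delta^*\le\Delta(d^{\rm srs})$, both claims follow. Condition C8 fails because $\sqrt N\tau_N\to\infty$. ∎

### A7 Proof of Theorem 2

*Part (i).* Each cube of Section 3.1 has an expected count of at least $16\log N$. By the Chernoff bound, with probability tending to one every cube contains at least $8\log N$ units. On this event each stratum lies in at most two consecutive cubes.

For $g\in\mathcal G$, let $\bar g_k$ be its Lebesgue average over cube $k$, and let $\bar g$ be the corresponding step function. Jensen's inequality and Lemma 4 give
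$$
\int(g-\bar g)^2+m^{-r}\sum_k(\bar g_{k+1}-\bar g_k)^2
\le m^r\iint_{\|x-x'\|_\infty\le2/m}\{g(x)-g(x')\}^2dx\,dx'
\le C\Omega\log N. \tag{A5}
$$
The last step uses $1/m\le C(\log N/N)^{1/r}$ and $r\ge2$.

Let $\operatorname{osc}_l(g)$ be the range of $g$ over the units of stratum $l$. At most one stratum meets both cube $k$ and cube $k+1$. Hence
$$
\sum_l\operatorname{osc}_l(g)^2\le C\sum_i(g-\bar g)^2(x_i)+C\sum_k(\bar g_{k+1}-\bar g_k)^2 .
$$
By (A5) and $m^r\le N$, the second sum on the right is at most $CN\Omega\log N$. The first has independent, bounded, nonnegative terms, and its mean is at most $CN\Omega\log N$. Note that $N\Omega\ge s$. Bernstein's inequality, a union bound and (A1) therefore show that, with probability tending to one,
$$
\max_{g\in\mathcal G_0}\sum_l\operatorname{osc}_l(g)^2\le CN\Omega\log N .
$$

Given the covariates, $\sum_i(d_i^{\rm str}-1)h\{g(x_i)\}$ is a sum of independent centred stratum terms. Their ranges are at most $B\operatorname{osc}_l(g)$, because $h$ is 1-Lipschitz. Hoeffding's inequality and another union bound give
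$$
N\Delta(d^{\rm str})=O_p\big(\sqrt{s\log N\cdot N\Omega\log N}\big)+O(1),
$$
which proves (i).

*Part (ii).* Fix $\epsilon>0$. Take $\eta$, $c_1$ and $A$ from Lemma 1, with $B_0$ and $c_0$ as in Section A6. Put
$$
\delta=N^{-1/r},\qquad
\lambda_0=\Omega/s=\min\{1/s,\ s^{\kappa-1}\delta,\ \Gamma s^{\kappa-1}\delta^2\}.
$$
Condition (3) gives $\lambda_0\ge\min(1/s,\delta)$. It follows that
$$
N\lambda_0\to\infty,\qquad \Gamma s^{\kappa-1}\min(\lambda_0,\ \delta^2/\lambda_0)\ge1. \tag{A6}
$$

Let $H$ be the largest power of two not exceeding $c's$, where $c'$ is a small constant depending only on $A$, $C_0$, $K$ and $r$. Let $T$ be the largest power of two not exceeding $\min\{H^{\kappa-1},\max(1,\lambda_0/\delta)\}$. Since $\lambda_0/\delta\le s^{\kappa-1}$, we have $T\asymp\max(1,\lambda_0/\delta)$. Set $\lambda=c''\lambda_0$, with the constant $c''$ so small that $\lambda\le1/(4H)$ and $N(\lambda/T)^r\le\eta$. By (A6), Lemma 1 applies for large $N$.

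On its event, fix $d\in\mathcal W$, put $e_i=d_i-1$, and define $\omega$ and $Z$ as in Section A6. If $(t,\phi)$ is uniform on the torus $(\mathbb R/\mathbb Z)^2$, then so is $(t+j/H-\phi,\,-t-j/H-\phi)$ for each $j$. Since $Z$ has mean zero, Jensen's inequality gives
$$
E_{t,\phi}\,\sigma\{Z(t+j/H-\phi)+Z(-t-j/H-\phi)\}\ge\int_0^1\sigma(Z)\ge\frac{c_1}2\sqrt{N\lambda}.
$$
We may therefore choose $t$, $\phi$ and bits $\xi_j$ such that the function
$$
F(z)=\sum_{j=0}^{H-1}\xi_j\{\psi(z-t-j/H)+\psi(z+t+j/H)\}
$$
satisfies
$$
\sum_ie_iF(\omega^\top x_i+\phi)\ge\frac{c_1}2H\sqrt{N\lambda}\ge c\sqrt{Ns\Omega}. \tag{A7}
$$
The function $F$ is even, 1-periodic and bounded by 2. It has $O(H)$ pieces per period and Lipschitz constant at most $C/\lambda$.

It remains to place a constant multiple of $F(\omega^\top x+\phi)$ in $\mathcal G$. Write $T=T_1\cdots T_{\kappa-1}$ with powers of two $T_k\le H$; the product is empty if $\kappa=1$. Put $v=\omega/(AT)$, so that $\|v\|_1\le1$. Starting from $v^\top x+\phi/(AT)$, apply in turn the maps
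$$
y\mapsto\operatorname{dist}\{y,(AT_1\cdots T_k)^{-1}\mathbb Z\}\quad(k=1,\dots,\kappa-1),
\qquad
y\mapsto\frac{c\lambda}{AT}F(ATy).
$$
Because $F$ is even and periodic, the result is $c\lambda(AT)^{-1}F(\omega^\top x+\phi)$. For small $c$, all these maps are 1-Lipschitz with values in $[-1,1]$.

Absorb the shift $\phi/(AT)$ into the first map. Restrict each later map to the range of its predecessor, and extend it by constants. On $[-1,1]$, the $k$-th map then has at most $CAT_k$ pieces for $k<\kappa$, and the last has at most $CAH$ pieces.

Apply Lemma 2 with $A_k=H/T_k$ for $k<\kappa$ and $A_\kappa=1$. The network has at most $CAH$ units and nonzero parameters, which is at most $\min(s,p_*)$ by the choice of $c'$. It computes $\alpha F(\omega^\top x+\phi)$ for any
$$
0\le\alpha\le\frac{c\,\Gamma H^{\kappa-1}\lambda}{AT^2}.
$$
The right side has order $\Gamma s^{\kappa-1}\min(\lambda_0,\delta^2/\lambda_0)$, so by (A6) it is bounded away from zero. Take a positive constant $\alpha\le D/2$ in this range. The network then belongs to $\mathcal G$, and (1) and (A7) prove (ii). ∎

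### A8 Proof of Theorem 3

For $g\in\mathcal G$, put $u=g-g_0$, $\Lambda(g)=\ell^*(g)-\ell^*(g_0)$ and
$$
q_i(g)=h\{g(x_i)\}-h\{g_0(x_i)\}-\pi_iu(x_i).
$$
For large $N$, both $g$ and $g_0$ are bounded by $D$. Taylor's theorem gives $c\,u(x_i)^2\le q_i(g)\le u(x_i)^2/8$.

*Step 1: the maximum of $\Lambda$ is large.* With $e_i=R_i-d_i\pi_i$,
$$
\Lambda(g)=\sum_ie_iu(x_i)-\sum_id_iq_i(g).
$$
We have $|e_i|\le B+1$ and $\sum_ie_i^2\ge\sum_{i:d_i=0}R_i$. The $\pi_i$ are bounded away from zero, and $(R_i)$ is conditionally independent of $d$. Hence $e\in\mathcal E$ with probability tending to one, for a suitable $c_0$.

Let $G$ be the network in (A4) for this $e$. By Assumption 3 and Lemma 3, $\tilde g+\alpha\tau_NG\in\mathcal G$ for each fixed $\alpha>0$ and large $N$. Assumption 2 gives
$$
\sum_ie_i(\tilde g-g_0)(x_i)=O_p(\sqrt N\|\tilde g-g_0\|_\infty)=o_p(N\tau_N^2).
$$
On the event of (A4), therefore,
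$$
\Lambda(\hat g)\ge\Lambda(\tilde g+\alpha\tau_NG)\ge\{c\alpha-B\alpha^2/8-o_p(1)\}N\tau_N^2 .
$$
Choose $\alpha$ small. Let $g'\in\mathcal G_0$ be within $1/N$ of $\hat g$, so that $|\Lambda(g')-\Lambda(\hat g)|\le B+1$. There is then $c_4>0$ such that, for large $N$,
$$
P\{\Lambda(g')\ge c_4N\tau_N^2\}\ge1-2\epsilon. \tag{A8}
$$

*Step 2: an exponential bound.* For nonrandom $g$, we can also write
$$
\Lambda(g)=\sum_i(R_i-\pi_i)u(x_i)-\sum_i(d_i-1)\big[h\{g(x_i)\}-h\{g_0(x_i)\}\big]-\sum_iq_i(g).
$$
Hoeffding's lemma, Assumption 2 and independence of the $x_i$ give, for every $\nu>0$,
$$
Ee^{\nu\Lambda(g)}\le\big[E\exp\{(C\nu^2-c\nu)u(X)^2\}\big]^N. \tag{A9}
$$
By (A1), $\log|\mathcal G_0|\le C_2N\tau_N^2$ for some $C_2$.

*Step 3: the upper bound.* For a small fixed $\nu$, boundedness of $u$ and (A9) give $P\{\Lambda(g)\ge0\}\le\exp(-cN\|u\|_{L^2}^2)$. Take a union bound over the elements of $\mathcal G_0$ with $\|u\|_{L^2}\ge C\tau_N$, for a large $C$. With probability tending to one, none of them has $\Lambda(g)\ge0$. With (A8), this gives $\|\hat g-g_0\|_{L^2}=O_p(\tau_N)$.

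*Step 4: the lower bound.* Take $\nu=(C_2+2)/c_4$. Since $u$ is bounded, the right side of (A9) is at most $\exp(C_\nu N\|u\|_{L^2}^2)$ for a constant $C_\nu$. If $\|u\|_{L^2}^2\le\tau_N^2/C_\nu$, Markov's inequality gives
$$
P\{\Lambda(g)\ge c_4N\tau_N^2\}\le\exp\{-(C_2+1)N\tau_N^2\}.
$$
With probability tending to one, no such element of $\mathcal G_0$ reaches the level in (A8). Hence $\|\hat g-g_0\|_{L^2}\ge\tau_N/\sqrt{C_\nu}-1/N$ with probability at least $1-3\epsilon$ for large $N$. ∎

### A9 Proofs of the corollaries

For Corollary 1, the architecture (4) satisfies (2) for some $\theta$ and $C_0$, and $\tau_N\asymp\gamma_N\log^{3/2}N$. The first claim is Theorem 1.

For the second claim we use the approximation step in the proof of Theorem 1 of Schmidt-Hieber (2020), which rests on his Theorem 5 and Lemma 3. For each $c>0$ and large $N$, it provides a network within $O(\gamma_N)$ of $g_0$ in the supremum norm. This network has parameters in $[-1,1]$, depth at most $C_1\log N$, widths at most $cN\gamma_N^2$ and at most $cN\gamma_N^2\log N$ nonzero parameters. Take $c$ small and add identity layers to reach depth $K$. Since $\gamma_N=o(\tau_N)$ and $D>2\|g_0\|_\infty$, Assumption 3 holds, and Theorem 3 applies.

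For Corollary 2, we have $\Gamma=1$ and
$$
s\Omega=\min\{s,\ s^{\kappa+1}N^{-2/r}\}.
$$
In the first row this tends to zero at a polynomial rate, so Theorem 2(i) gives the claim. In the other rows it tends to infinity at a polynomial rate. There, $\kappa\ge3$ implies $\vartheta(\kappa-1)\ge\vartheta(\kappa+1)/2>1/r$. Condition (3) therefore holds for the subclass with sparsity $\min(s,p_*)$. Theorem 2(ii) for this subclass and Theorem 2(i) for $\mathcal G$ give the stated orders. ∎
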